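\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tOm}{\tilde{\Omega}}

\title{Optimal \textit{Wolbachia} releases in a heterogeneous environment:\\ a short proof by pointwise minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almeida, Bellver-Arnau, Peltier and Vauchelet described the best way to distribute a limited stock of \textit{Wolbachia}-infected mosquitoes when the carrying capacity varies in space and mobility is neglected. We give a short, self-contained proof of their characterization, for both short and long time horizons. Following a classical idea in resource allocation, we put a price on the mosquitoes and minimize the cost separately at each point. One identity then replaces the maximum principle, the second order conditions and the bathtub principle. The argument also shows that an optimal release exists for every horizon and every bounded positive carrying capacity, a point left open in their work.
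\end{abstract}

\section{Introduction}

\textit{Aedes} mosquitoes that carry the bacterium \textit{Wolbachia} are poor vectors of dengue \cite{Walker}, and the infection can take over a wild population once it is frequent enough. Since infected mosquitoes are costly to rear, one wants to know when and where to release them. The timing was optimized in \cite{APSV}, and in \cite{NNV} for a seasonal environment. The spatial distribution in a homogeneous environment with diffusion was studied in \cite{DHPV}.

Almeida, Bellver-Arnau, Peltier and Vauchelet \cite{ABPV} considered a carrying capacity $K(x)$ that varies over a bounded domain $\Omega$, with a single initial release $u_0$ and no diffusion. If $p(T,x)$ is the infected proportion at the final time, their problem is
\begin{equation}\label{prob:u0}\tag{$\mathcal{P}_{u_0}$}
\boxed{\ \inf\left\{\int_\Omega K(x)^2\,(1-p(T,x))^2\,dx \ :\ 0\le u_0\le M \text{ a.e.},\ \int_\Omega u_0\,dx\le C\right\}.\ }
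\end{equation}
Their main result holds under a hypothesis \eqref{H} on the biological parameters and has two parts, separated by an explicit time $T_0$. For $T\le T_0$, the optimal release is unique and explicit up to one multiplier \cite[Theorem 3.6]{ABPV}. For $T>T_0$, it is explicit outside a certain set, on which it is determined by a secondary linear problem \cite[Theorem 3.8]{ABPV}. Their proof, the only one we know of, derives first and second order necessary conditions and sorts the candidates case by case. For $T>T_0$ it does not give existence, which is obtained separately for constant $K$ and, in dimension one, for piecewise constant $K$.

We prove both parts, as Theorems \ref{theo:short} and \ref{theo:long} below, without using any result of \cite{ABPV}. The points of $\Omega$ interact only through the stock of mosquitoes. We therefore charge a price $\lambda$ per mosquito, minimize \emph{globally} at each point, and adjust the price until the stock is exactly used up. This gives a condition that is both necessary and sufficient. It then remains to locate the minimizers of a function of one variable.

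The pricing principle is not new. Its sufficiency part is Everett's observation \cite{Everett}. Necessity and existence for integral problems go back to Zahl \cite{Zahl} and to Aumann and Perles \cite{AP}; see also \cite{WS}. Choosing a threshold and then splitting the ties is the device of the Neyman--Pearson lemma. We prove the case we need in full. The switch function, the time $T_0$ and the sign argument in Lemma \ref{lem:shape} are due to \cite{ABPV}. Our contribution is the short path from these ingredients to the two theorems.

Section \ref{sec:model} recalls the model, Section \ref{sec:analysis} contains the whole proof, and Section \ref{sec:discussion} compares it with the original one. A side remark on the zeros of $f''$ is kept for the appendix.

\section{The mathematical model}\label{sec:model}

\subsection{Dynamics of the infected proportion}

The parameters are the birth rates $0<b_2^0\le b_1^0$, the death rates $0<d_1\le d_2$ and the level of cytoplasmic incompatibility $s_h\in(0,1]$. We set $b:=b_2^0/b_1^0$ and assume that $\theta:=(1-bd_1/d_2)/s_h$ lies in $(0,1)$. With $Q(p):=(1-p)(1-s_hp)+bp$, which is positive on $[0,1]$, let
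\[
f(p):=d_2s_h\frac{p(1-p)(p-\theta)}{Q(p)},\qquad g(p):=\frac{(1-p)(1-s_hp)}{Q(p)},\qquad G(p):=\int_0^p\frac{d\nu}{g(\nu)}.
\]
Since $1/g=1+bp/\big((1-p)(1-s_hp)\big)$, we have $g>0>g'$ on $[0,1)$, $g(0)=1$ and $g'(0)=-b$. Moreover, $G$ is an increasing bijection from $[0,1)$ onto $[0,\infty)$.

A release $u_0$ creates the proportion $p_0=G^{-1}(u_0/K)$, which then evolves by $\partial_tp=f(p)$. Thus $p(t,x)=\varphi_t(p_0(x))$, where $\varphi_t$ is the flow of $f$. The map $\varphi_t$ is real analytic on $[0,1]$, fixes $0$ and $1$, and satisfies
\begin{equation}\label{eq:flow}
\varphi_t'(p)=\exp\left(\int_0^tf'(\varphi_s(p))\,ds\right)>0.
\end{equation}

\subsection{The optimal control problem}

Let $\Omega\subset\RR^d$ be a bounded domain and let $K$ be measurable, bounded and positive. Throughout, $T>0$ and $0<C<M|\Omega|$. Write
\[
J(p_0):=\int_\Omega K^2\,(1-\varphi_T(p_0))^2\,dx,\qquad B(p_0):=\int_\Omega K\,G(p_0)\,dx,\qquad p_M(x):=G^{-1}\left(\frac{M}{K(x)}\right).
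\]
In the variable $p_0$, Problem \eqref{prob:u0} becomes
\begin{equation}\label{prob:p0}\tag{$\mathcal{P}_{p_0}$}
\boxed{\ \inf\big\{J(p_0)\ :\ p_0\in L^\infty(\Omega),\ \ 0\le p_0\le p_M \text{ a.e.},\ \ B(p_0)\le C\big\}.\ }
\end{equation}
Controls that agree almost everywhere are identified.

\section{Analysis of the optimal control problem}\label{sec:analysis}

\subsection{Preliminaries}

For a price $\lambda\in\RR$, define the local cost
\[
\ell_\lambda(x,p):=\tfrac12K(x)^2(1-\varphi_T(p))^2+\lambda K(x)G(p),\qquad 0\le p\le p_M(x).
\]
Its derivative is
\begin{equation}\label{eq:dl}
\partial_p\ell_\lambda(x,p)=\frac{K(x)^2}{g(p)}\left(w_T(p)+\frac{\lambda}{K(x)}\right),\qquad w_T(p):=-g(p)\,(1-\varphi_T(p))\,\varphi_T'(p)<0,
\end{equation}
where $w_T$ is the switch function of \cite{ABPV}. Let $\cM_\lambda(x)$ be the set of global minimizers of $\ell_\lambda(x,\cdot)$ on $[0,p_M(x)]$. It is compact and nonempty, and we call $m_\lambda(x)$ its least element.

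\begin{lemma}\label{lem:min}
The function $m_\lambda(x)$ is measurable in $x$ and nonincreasing in $\lambda$. If $\lambda_n\to\lambda$ and $m_{\lambda_n}(x)\to p$, then $p\in\cM_\lambda(x)$.
\end{lemma}

\begin{proof}
In the variable $u=KG(p)\in[0,M]$, the local cost is a continuous function of $(\lambda,K,u)$. Hence a limit of minimizers is a minimizer. This proves the last claim. It also shows that the least minimizing $u$ is a lower semicontinuous function of $K$, so $m_\lambda$ is measurable. Finally, adding $\ell_\lambda(x,m_\lambda)\le\ell_\lambda(x,m_{\lambda'})$ and $\ell_{\lambda'}(x,m_{\lambda'})\le\ell_{\lambda'}(x,m_\lambda)$ gives $(\lambda'-\lambda)\big(G(m_{\lambda'})-G(m_\lambda)\big)\le0$.
\end{proof}

\subsection{Optimality conditions}

Consider the following condition on a measurable function $p_0$:
\begin{equation}\label{OC}\tag{$\mathcal{O}_\lambda$}
p_0(x)\in\cM_\lambda(x)\ \text{ for a.e. } x\in\Omega,\qquad\text{and}\qquad B(p_0)=C.
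\end{equation}

\begin{proposition}\label{prop:price}
\leavevmode
\begin{itemize}
\item[(i)] If $\lambda>0$ and some function satisfies \eqref{OC}, then the solutions of \eqref{prob:p0} are exactly the functions satisfying \eqref{OC}.
\item[(ii)] The number $\lambda^*:=\inf\{\lambda\in\RR: B(m_\lambda)\le C\}$ lies in $(0,\infty)$, and some function satisfies $(\mathcal{O}_{\lambda^*})$.
\end{itemize}
In particular, Problem \eqref{prob:p0} has a solution.
\end{proposition}

\begin{proof}
(i) Let $q$ satisfy \eqref{OC}. For every admissible $p_0$,
\begin{equation}\label{eq:identity}
\boxed{\ \tfrac12\big(J(p_0)-J(q)\big)=\int_\Omega\big(\ell_\lambda(x,p_0)-\ell_\lambda(x,q)\big)\,dx+\lambda\big(C-B(p_0)\big).\ }
\end{equation}
The integrand and the last term are nonnegative, so $q$ is optimal. The control $p_0$ is optimal if and only if both vanish, which is \eqref{OC}.

(ii) For $\lambda\le0$, \eqref{eq:dl} gives $\cM_\lambda(x)=\{p_M(x)\}$, and $B(p_M)=M|\Omega|>C$. For $\lambda>0$, the inequality $\ell_\lambda(x,m_\lambda)\le\ell_\lambda(x,0)$ gives $\lambda B(m_\lambda)\le\frac12\int_\Omega K^2\,dx$. Hence $0\le\lambda^*<\infty$. By Lemma \ref{lem:min}, the monotone limits
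\[
q^-(x):=\lim_{\lambda\downarrow\lambda^*}m_\lambda(x),\qquad q^+(x):=\lim_{\lambda\uparrow\lambda^*}m_\lambda(x)
\]
belong to $\cM_{\lambda^*}(x)$. By dominated convergence, $B(q^-)\le C\le B(q^+)$. In particular $\lambda^*\ne0$, since otherwise $q^-=p_M$. Let $q_r$ equal $q^+$ on $\Omega\cap\{x_1<r\}$ and $q^-$ on the rest of $\Omega$. As $r$ runs over $\RR$, $B(q_r)$ moves continuously from $B(q^-)$ to $B(q^+)$, so it equals $C$ for some $r$.
\end{proof}

From now on, $\lambda^*$ denotes this number. It remains to identify the sets $\cM_\lambda(x)$.

\subsection{The switch function}

Taking the logarithmic derivative of $f(p)/p$ at $0$, and of $f(p)/(p-1)$ at $1$, we find
\begin{gather*}
f'(0)=-a,\qquad f''(0)=a\mu,\qquad\text{where}\quad a:=d_2s_h\theta>0,\quad \mu:=2\left(\frac1\theta-s_h+b\right)>b,\\
f''(1)=2f'(1)\left(\frac1{1-\theta}+\frac{1-s_h}{b}\right)<0.
\end{gather*}
So $f''$ has a largest zero $\theta_2$ in $(0,1)$, and $f''\le0$ on $[\theta_2,1]$. (It is in fact the only zero. We do not need this, but see Appendix \ref{app}.) Set $\bar\theta:=\max(\theta,\theta_2)$ and
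\[
T_0:=\frac1{f'(0)}\ln\left(\frac{f''(0)g(0)-f'(0)g'(0)}{g(0)\,(f''(0)-f'(0))}\right)=\frac1a\ln\left(\frac{\mu+1}{\mu-b}\right)>0.
\]
By \eqref{eq:flow}, the logarithmic derivative of $w_T$ is
\begin{equation}\label{eq:A}
A(p):=\frac{w_T'(p)}{w_T(p)}=\frac{g'(p)}{g(p)}-\frac{\varphi_T'(p)}{1-\varphi_T(p)}+\int_0^Tf''(\varphi_s(p))\,\varphi_s'(p)\,ds.
\end{equation}
The hypothesis of \cite{ABPV} is
\begin{equation}\label{H}\tag{$\mathcal{H}$}
A \text{ changes sign at most once in } (0,\bar\theta).
\end{equation}
As there, it is a condition on the biological parameters, and so is understood for each $T>0$. We use it only at the horizon under study, except when $T=T_0$, where we use it for $T$ slightly below $T_0$.

\begin{lemma}\label{lem:shape}
Assume \eqref{H}. There is $\hat p\in[0,1)$ such that $w_T$ is strictly decreasing on $[0,\hat p]$ and strictly increasing on $[\hat p,1)$. One has $\hat p=0$ if and only if $T\le T_0$.
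\end{lemma}

\begin{proof}
If $p\ge\bar\theta$, then $\varphi_s(p)\ge p\ge\theta_2$ for all $s\ge0$, so \eqref{eq:A} gives $A(p)<0$. By \eqref{H}, either $A\le0$ on $[0,1)$, and we put $\hat p=0$, or $A$ passes once from nonnegative to nonpositive values, at some $\hat p>0$. The zeros of the analytic function $A$ are isolated, and $w_T'=w_TA$ with $w_T<0$. This gives the strict monotonicity. Next,
\[
A(0)=-b-e^{-aT}+\mu(1-e^{-aT})=(\mu+1)\left(e^{-aT_0}-e^{-aT}\right)
\]
has the sign of $T-T_0$. So $\hat p>0$ if $T>T_0$, and $A\le0$ on $[0,1)$ if $T<T_0$. The last inequality extends to $T=T_0$ by continuity in $T$.
\end{proof}

Let $\psi^0_{x,T}(\Lambda)$ be the \emph{first} point of $[0,p_M(x)]$ at which $w_T+\Lambda\ge0$, or $p_M(x)$ if there is none. Let $\psi^1_{x,T}(\Lambda)$ be the \emph{last} point at which $w_T+\Lambda\le0$, or $0$ if there is none. Write $w_T^{-1}$ for the inverse of the increasing branch of $w_T$. By Lemma \ref{lem:shape}, these two maps are the ones used in \cite{ABPV}:
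\begin{equation}\label{eq:psi}
\begin{aligned}
\psi^0_{x,T}(\Lambda)&=\begin{cases}0&\text{if }-\Lambda\le w_T(0),\\ p_M(x)&\text{if }-\Lambda>\max\big(w_T(0),w_T(p_M(x))\big),\\ w_T^{-1}(-\Lambda)&\text{otherwise,}\end{cases}\\[1mm]
\psi^1_{x,T}(\Lambda)&=\begin{cases}0&\text{if }-\Lambda<\min_{[0,p_M(x)]}w_T,\\ p_M(x)&\text{if }-\Lambda\ge w_T(p_M(x)),\\ w_T^{-1}(-\Lambda)&\text{otherwise.}\end{cases}
\end{aligned}
\end{equation}
Both are measurable in $x$ and nonincreasing in $\Lambda$, and $\psi^0_{x,T}$ is right-continuous. We abbreviate
\[
\Psi^i_\lambda(x):=\psi^i_{x,T}\left(\frac{\lambda}{K(x)}\right),\qquad i=0,1.
\]

\begin{lemma}\label{lem:two}
Assume \eqref{H}. For all $x$ and $\lambda$,
\[
\Psi^0_\lambda(x)\in\{0,\Psi^1_\lambda(x)\}\qquad\text{and}\qquad\cM_\lambda(x)\subset\{\Psi^0_\lambda(x),\Psi^1_\lambda(x)\}.
\]
\end{lemma}

\begin{proof}
Put $\Lambda=\lambda/K(x)$ and omit $x$. The two formulas \eqref{eq:psi} agree when $-\Lambda>w_T(0)$, which is the first claim. Recall from \eqref{eq:dl} that $\partial_p\ell_\lambda$ has the sign of $w_T+\Lambda$. If $0$ is a minimizer, then $w_T(0)+\Lambda\ge0$, so $\Psi^0_\lambda=0$. If $p>0$ is a minimizer, then $w_T(p)+\Lambda\le0$, so $p\le\Psi^1_\lambda$ and $w_T(\Psi^1_\lambda)+\Lambda\le0$. If we had $p<\Psi^1_\lambda$, Lemma \ref{lem:shape} would give $w_T+\Lambda<0$ on $(p,\Psi^1_\lambda)$, and hence $\ell_\lambda(\Psi^1_\lambda)<\ell_\lambda(p)$. Therefore $p=\Psi^1_\lambda$.
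\end{proof}

\subsection{The case $T\le T_0$}

Here $w_T$ is strictly increasing, so the two maps \eqref{eq:psi} coincide. Call their common value $\psi_{x,T}$, and set
\[
I(\lambda):=\int_\Omega K(x)\,G\left(\psi_{x,T}\left(\frac{\lambda}{K(x)}\right)\right)dx.
\]

\begin{theorem}\label{theo:short}
Let $T\le T_0$ and $0<C<M|\Omega|$, and assume \eqref{H}. Then Problem \eqref{prob:p0} has exactly one solution $p_0^*$. The equation $I(\lambda)=C$ has a root, and every root $\lambda$ gives
\[
p_0^*(x)=\psi_{x,T}\left(\frac{\lambda}{K(x)}\right).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:two}, $\cM_\lambda(x)=\{\psi_{x,T}(\lambda/K(x))\}$. So \eqref{OC} says that $p_0=\psi_{x,T}(\lambda/K)$ and $I(\lambda)=C$. By Proposition \ref{prop:price}(ii), $\lambda^*$ is a root. Every root is positive, because $I(\lambda)=M|\Omega|$ for $\lambda\le0$. Proposition \ref{prop:price}(i) then shows that each root yields the unique solution.
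\end{proof}

\subsection{The case $T>T_0$}

Let $\tOm_\lambda:=\{x\in\Omega:\Psi^0_\lambda(x)\ne\Psi^1_\lambda(x)\}$. On this set $\Psi^0_\lambda=0$, by Lemma \ref{lem:two}. Outside it, we write $\Psi^\bullet_\lambda$ for the common value. Set $I^i(\lambda):=B(\Psi^i_\lambda)$ and
\begin{equation}\label{eq:lambdas}
\lambda_0:=\min\{\lambda\ge0: I^0(\lambda)\le C\},\qquad\lambda_1:=\sup\{\lambda\ge0: I^1(\lambda)\ge C\}.
\end{equation}
The functions $I^i$ are nonincreasing, equal $M|\Omega|$ at $0$ and vanish for large $\lambda$. The minimum is attained because $I^0$ is right-continuous, by dominated convergence.

\begin{remark}
In \cite{ABPV}, $\lambda_0$ is the least root of $I^0=C$ and $\lambda_1$ is the greatest root of $I^1=C$. By monotonicity, \eqref{eq:lambdas} gives the same numbers whenever those roots exist. They need not exist: for constant $K$, both functions jump over all small values of $C$.
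\end{remark}

The stock left for $\tOm_\lambda$ is $\tilde C_\lambda:=C-\int_{\Omega\setminus\tOm_\lambda}KG(\Psi^\bullet_\lambda)\,dx$. The secondary problem, posed for measurable $\chi:\tOm_\lambda\to[0,1]$, is
\begin{equation}\label{prob:sec}\tag{$\mathcal{P}_{\tOm_\lambda}$}
\boxed{\ \inf\left\{S_\lambda(\chi)\ :\ \int_{\tOm_\lambda}K\,G(\Psi^1_\lambda)\,\chi\,dx\le\tilde C_\lambda\right\},\ }
\end{equation}
where
\[
S_\lambda(\chi):=\int_{\tOm_\lambda}K^2\Big[\big(1-\varphi_T(\Psi^1_\lambda)\big)^2\chi+(1-\chi)\Big]\,dx.
\]

\begin{theorem}\label{theo:long}
Let $T>T_0$ and $0<C<M|\Omega|$, and assume \eqref{H}. Then $\lambda^*\in[\lambda_0,\lambda_1]$, Problem \eqref{prob:p0} has a solution, and its solutions are exactly the functions
\begin{equation}\label{eq:form}
p_0^*(x)=\begin{cases}\Psi^\bullet_{\lambda^*}(x)&\text{if }x\in\Omega\setminus\tOm_{\lambda^*},\\ \Psi^1_{\lambda^*}(x)&\text{if }x\in\tOm_{\lambda^*}\text{ and }\chi^*(x)=1,\\ \Psi^0_{\lambda^*}(x)=0&\text{if }x\in\tOm_{\lambda^*}\text{ and }\chi^*(x)=0,\end{cases}
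\end{equation}
where $\chi^*$ is a solution of $(\mathcal{P}_{\tOm_{\lambda^*}})$ with values in $\{0,1\}$. If $|\tOm_{\lambda_0}|=0$, then $\lambda^*=\lambda_0$ and the only solution is $p_0^*=\Psi^\bullet_{\lambda_0}$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:price}, solutions exist, and any solution $p_0^*$ satisfies $(\mathcal{O}_{\lambda^*})$. By Lemma \ref{lem:two}, it has the form \eqref{eq:form}, with $\chi^*$ the indicator function of $\{p_0^*>0\}$ in $\tOm_{\lambda^*}$. Since $\Psi^0_{\lambda^*}\le p_0^*\le\Psi^1_{\lambda^*}$ and $B(p_0^*)=C$, we get $I^0(\lambda^*)\le C\le I^1(\lambda^*)$. Hence $\lambda_0\le\lambda^*\le\lambda_1$.

The equality $B(p_0^*)=C$ also says that $\chi^*$ saturates the constraint of the secondary problem. Let $\chi$ be any competitor in that problem. As $p_0^*(x)$ minimizes the local cost,
\[
\ell_{\lambda^*}(x,p_0^*)\le\chi\,\ell_{\lambda^*}(x,\Psi^1_{\lambda^*})+(1-\chi)\,\ell_{\lambda^*}(x,0)\qquad\text{a.e. in }\tOm_{\lambda^*}.
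\]
Integrating gives $\frac12S_{\lambda^*}(\chi^*)+\lambda^*\tilde C_{\lambda^*}\le\frac12S_{\lambda^*}(\chi)+\lambda^*\tilde C_{\lambda^*}$, so $\chi^*$ solves the secondary problem. Conversely, any $\{0,1\}$-valued solution $\chi$ defines through \eqref{eq:form} an admissible control, whose cost is $J(p_0^*)+S_{\lambda^*}(\chi)-S_{\lambda^*}(\chi^*)=J(p_0^*)$.

Finally, if $|\tOm_{\lambda_0}|=0$, Lemma \ref{lem:two} gives $m_{\lambda_0}=\Psi^0_{\lambda_0}$ a.e. Then $B(m_{\lambda_0})=I^0(\lambda_0)\le C$, so $\lambda^*\le\lambda_0$. Thus $\lambda^*=\lambda_0$, and \eqref{eq:form} reduces to its first line.
\end{proof}

\section{Discussion}\label{sec:discussion}

The necessary conditions used in \cite{ABPV} are local, so for $T>T_0$ they cannot tell the two candidates $0$ and $\Psi^1_\lambda(x)$ apart. This is why the proof there needs a second optimization, solved by the bathtub principle, and leaves $\lambda^*$ to a further minimization over $[\lambda_0,\lambda_1]$. Global minimization of $\ell_\lambda(x,\cdot)$ compares the two candidates directly, and the secondary problem is then solved by the same multiplier. In practice, $\lambda^*$ can be found by bisection on the nonincreasing function $\lambda\mapsto B(m_\lambda)$, and each value $m_\lambda(x)$ requires comparing two numbers.

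Because \eqref{eq:identity} is a sufficient condition, existence and the independence of the short-horizon solution from the choice of multiplier need no separate argument. Proposition \ref{prop:price} does not use \eqref{H}. Existence and the characterization $(\mathcal{O}_{\lambda^*})$ therefore also hold for the parameters at which \eqref{H} is found numerically to fail in \cite[Appendix A]{ABPV}. The method does rely on the absence of diffusion, since otherwise the cost is no longer a sum of independent local costs.

\appendix
\section{The zeros of $f''$}\label{app}

In \cite{ABPV}, $\theta_2$ is introduced as the only zero of $f''$ in $(0,1)$. The proofs above do not use uniqueness. We check it here only to confirm independently that \eqref{H} is the same hypothesis in both papers.

Write $Q(p)=s_hp^2-\kappa p+1$ with $\kappa=1+s_h-b$. From $\theta<1$ and $d_1\le d_2$ we get $b>1-s_h$, hence $0<\kappa<2s_h\le2\sqrt{s_h}$. So $Q$ has a nonreal root $z$, with $|z|^2=1/s_h\ge1$. By partial fractions, $f''(p)=\operatorname{Re}\big(c\,(p-z)^{-3}\big)$ for some complex $c\ne0$. The real zeros of $f''$ are therefore simple, and consecutive ones subtend an angle $\pi/3$ at $z$. The segment $[0,1]$ subtends an acute angle at $z$, since $|z|^2+|1-z|^2>1$. It thus contains at most two zeros, and $f''(0)>0>f''(1)$ leaves exactly one.

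\end{document}
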